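\documentclass{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\LL}{\mathbb L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\newcommand{\pp}{\mathbf p}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of Universal Approximation\\ of Nonlinear Operators and Their Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

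\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of de Feo's Universal Approximation Theorem (UAT): if a Banach space $X$ has the Approximation Property, then Encoder-Decoder Architectures are dense in the Bastiani compact-open topology of $C^k_B(X,Y)$, for every Banach space $Y$. The proof uses an explicit weighted sum of finitely many values of the target. This is a Riemann sum for an integral that can be differentiated in two ways, and uniform continuity gives both of the required estimates. One argument thus replaces the two in the original proof, together with the density theorem for tensor products quoted there.

We also reprove the UATs in weighted Bastiani--Sobolev spaces. For targets of polynomial growth, the same sum removes the assumptions of separability and of the Bounded Approximation Property. The Approximation Property of $X$ is enough.
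\end{abstract}

{\small\tableofcontents}

\section{Introduction}
\subsection{Main Results}
Consider real Banach spaces $X,Y$ and an operator $F\in C^k_B(X,Y)$, so that the directional derivatives $D^iF(x)(h^1,\ldots,h^i)$, $0\le i\le k$, are jointly continuous in the input and the directions. Derivative-Informed Operator Learning seeks one surrogate that reproduces all of them. The surrogates considered here are Encoder-Decoder Architectures (EDAs): a linear encoder into $\R^N$, followed by a trainable finite-dimensional map and a linear decoder into $Y$.

\paragraph{EDAs are universal in Bastiani topologies.}
De Feo \cite{defeo} showed that EDAs cannot in general approximate derivatives in operator norm. His main results, which extend those of Hornik \cite{hornik}, state that they do so in two weaker senses:\footnote{Numbering differs between versions of \cite{defeo}. We use the version in which the compact-open UAT is Theorem 4.6.}
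\begin{enumerate}[(A),leftmargin=3em]
\item uniformly for inputs and directions in compact sets, when $X$ has the Approximation Property (AP); if $Y$ also has AP, the decoder can be taken from a prescribed family \cite[Theorem 4.6]{defeo};
\item in weighted Bastiani--Sobolev norms, which integrate over inputs and directions \cite[Theorem 4.14, Corollaries 4.16 and 4.17]{defeo}.
\end{enumerate}
Our main purpose is a simpler proof of (A), at full strength (Theorem \ref{th:co}).

\paragraph{One formula gives the approximant.}
Let $\cS=\cD\cE$, with $\cE\in\cL(X,\R^N)$ and $\cD\in\cL(\R^N,X)$, be close to the identity on the given compact sets. Let $\rho$ be a mollifier on $\R^N$ with small support. We approximate $F$ by
\begin{equation}\label{eq:sum}
F_\tau(x):=\tau^N\sum_{w\in\Gamma_\tau}\rho(\cE x-w)\,F(\cD w),
\qquad \Gamma_\tau:=\{w\in\tau\Z^N:|w|\le 1/\tau\},\quad \tau>0.
\end{equation}
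This finite sum already has encoder-decoder form. Its decoder consists of the values $F(\cD w)$, so nothing is required of $Y$. It is a Riemann sum for the right-hand side of the identity
\begin{equation}\label{eq:average}
\bar F(x):=\int_{\R^N}\rho(z)\,F(\cS x-\cD z)\,dz=\int_{\R^N}\rho(\cE x-w)\,F(\cD w)\,dw,
\end{equation}
which is the substitution $w=\cE x-z$. In the first integral, derivatives in $x$ fall on $F$, and this shows that $\bar F$ is close to $F$. In the second they fall on $\rho$, and this shows that $F_\tau$ is close to $\bar F$.

\paragraph{The same formula gives Sobolev approximation.}
Theorem \ref{th:sob} contains (B). For targets of polynomial growth, \cite[Corollary 4.16]{defeo} assumes that $X$ and $Y$ are separable and have the Bounded Approximation Property (BAP), and that certain Radon--Nikodym derivatives are bounded. Using \eqref{eq:sum} and dominated convergence, we replace these hypotheses by AP of $X$ alone.

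\subsection{Relation to the State of the Art}
\paragraph{Earlier proofs.}
The proof of (A) in \cite[Appendix E]{defeo} has two separate parts. The part on prescribed decoders uses AP of $Y$. It extracts a sequence $\cS_n$ of finite-rank operators, shows by a lemma of Anselone and Palmer that $\bigcup_n\cS_n(K)$ is relatively compact, and works with moduli of continuity on the closure. The part on general $Y$ follows Llavona \cite{llavona}. It replaces $F$ by $F\circ\cS$, identifies Bastiani with Fr\'echet differentiability on $\R^N$, and then quotes the theorem that
\begin{equation}\tag{T}\label{eq:T}
C^k(\R^N)\otimes Y\ \textit{ is dense in }\ C^k(\R^N,Y).
\end{equation}
The difficulty caused by an arbitrary $Y$ lies in \eqref{eq:T}. Its textbook proof combines partitions of unity with convolution \cite[Proposition 44.2]{treves}, while Gl\"ockner \cite{glockner} glues Taylor polynomials by a partition of unity.

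Before \cite{defeo}, Oliveira and Pestov \cite[Theorem 1.2]{op} proved the density of cylindrical maps, and the necessity of AP, in the wider setting of locally convex spaces. They also quote \eqref{eq:T}, as their Theorem 2.22. Results of this type go back to infinite-dimensional Nachbin theorems \cite{pg,llavona}. More recently, Gai, Iglesias, Lu and Werner \cite{gai} proved a local version of (A) for $k=1$, using AP of both spaces. Schmocker and Teichmann \cite{st} derived UATs on weighted manifolds from a weighted Nachbin theorem, under BAP.

\paragraph{What is simplified.}
We do not pass through \eqref{eq:T}, which instead comes out as the case $X=\R^N$. Two observations account for the saving. First, projection and mollification both displace the arguments of $D^iF$ by a small amount. Hence the single estimate that reduces the problem to finite dimensions also controls the mollifier. Second, the mollified map needs only to be sampled. No partition of unity, Taylor expansion or collective compactness lemma is used, and prescribed decoders take a few more lines instead of a second proof.

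\paragraph{Classical ingredients.}
The individual tools are old, and our contribution is their combination in \eqref{eq:sum}--\eqref{eq:average}. Composition with a finite-rank operator is the standard use of AP \cite{pg,llavona}. Uniform continuity near a compact set is also a tool in \cite[Lemma 2.15]{op}. Riemann sums of convolutions are familiar in distribution theory \cite[Section 4.1]{hormander} and for radial basis function networks \cite{ps}. Lemma \ref{lem:gauge}, needed only to remove BAP from (B), is a form of the known fact that a Radon measure is carried by a compactly embedded Banach space \cite{ostrovsky}. For approximation properties relative to a measure, see \cite{fjpp}.

\paragraph{Outline.}
Section \ref{sec:eda} defines the architectures, and Section \ref{sec:uat} states the theorems. Appendices \ref{app:basic} and \ref{app:sob} fix the notation and the function spaces. The proofs are in Appendix \ref{app:proofs}, and they use none of the results cited above. We do not revisit the operator-norm counterexample or the comparison with Gaussian Sobolev spaces in \cite{defeo}.

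\section{Encoder-Decoder Architectures}\label{sec:eda}
Fix an integer $k\ge0$. For each pair $N,N'\in\N$, we are given a family $\{f^{N,\theta,N'}:\theta\in\Theta_{N,N'}\}\subset C^k(\R^N,\R^{N'})$ of trainable maps. As in \cite{defeo}, we require one of two properties.

\begin{assumption}[Finite-dimensional approximation on compacts]\label{ass:co}
For all $N,N'$, every $f\in C^k(\R^N,\R^{N'})$ and every compact $L\subset\R^N$,
\[
\inf_{\theta\in\Theta_{N,N'}}\ \max_{0\le i\le k}\ \sup_{y\in L}\|D^if(y)-D^if^{N,\theta,N'}(y)\|=0.
\]
\end{assumption}

For $1\le p<\infty$ and a finite measure $m$ on $\R^N$, put $\|f\|_{\cW^{k,p}_m}^p:=\sum_{i=0}^k\int\|D^if\|^p\,dm$.

\begin{assumption}[Finite-dimensional approximation in Sobolev norms]\label{ass:sob}
For all $N,N'$, every finite measure $m$ on $\R^N$ and every $f\in C^k(\R^N,\R^{N'})$ with $\|f\|_{\cW^{k,p}_m}<\infty$,
\[
\inf_{\theta\in\Theta_{N,N'}}\|f-f^{N,\theta,N'}\|_{\cW^{k,p}_m}=0.
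\]
\end{assumption}

Networks with one hidden layer have both properties if their activation is nonconstant, of class $C^k$, and bounded together with its first $k$ derivatives \cite[Theorems 3 and 4]{hornik}.

\begin{definition}[Cylindrical maps and EDAs]
The class $C^k_{Cyl}(X,Y)$ of cylindrical maps consists of all $\cD^Y\circ f\circ\cE^X$ with encoder $\cE^X\in\cL(X,\R^N)$, decoder $\cD^Y\in\cL(\R^{N'},Y)$ and $f\in C^k(\R^N,\R^{N'})$. Its subclass $\mathcal A_{ED}(X,Y)$ consists of the EDAs
\[
F^{\cE^X,\theta,\cD^Y}:=\cD^Y\circ f^{N,\theta,N'}\circ\cE^X .
\]
\end{definition}

By the chain rule, for $0\le i\le k$,
\begin{equation}\label{eq:chain}
\big|D^i(\cD^Y\circ f\circ\cE^X)(x)(h^1,\ldots,h^i)\big|\le\|\cD^Y\|\,\|\cE^X\|^i\,\|D^if(\cE^Xx)\|\prod_{j=1}^i|h^j|.
\end{equation}

\section{Universal Approximation Theorems}\label{sec:uat}
Both theorems of this section are proved in Appendix \ref{app:proofs}.

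\subsection{\texorpdfstring{Universal Approximation in $C^k_B$ Compact-Open Topologies}{Universal Approximation in Bastiani Compact-Open Topologies}}
The seminorms $\pp_{K,K'}$ are those of Definition \ref{def:ckb}.

\begin{theorem}[{Universal Approximation in $C^k_B(X,Y)^{co}$; \cite[Theorem 4.6]{defeo}}]\label{th:co}
Suppose that Assumption \ref{ass:co} holds and that $X$ satisfies Assumption \ref{ass:ap}. Fix $F\in C^k_B(X,Y)$, compact sets $K,K'\subset X$ and $\epsilon>0$.
\begin{enumerate}[(i)]
\item There are an index $\alpha$, a decoder $\cD^Y\in\cL(\R^{N'},Y)$ for some $N'\in\N$, and $\theta\in\Theta_{N_\alpha,N'}$ such that
\begin{equation}\label{eq:goal}
\pp_{K,K'}\big(F-F^{\cE^X_\alpha,\theta,\cD^Y}\big)<\epsilon .
\end{equation}
Hence $\mathcal A_{ED}(X,Y)$ and $C^k_{Cyl}(X,Y)$ are dense in $C^k_B(X,Y)^{co}$.
\item If $Y$ also satisfies Assumption \ref{ass:ap}, then \eqref{eq:goal} can be achieved with $N'=N_\beta$ and $\cD^Y=\cD^Y_\beta$ for some $\beta$.
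\end{enumerate}
\end{theorem}

\begin{remark}
The operators in Assumption \ref{ass:ap} are given in advance. Part (ii) therefore covers DeepONets, Deep-H-ONets and Schauder Operator Nets, through the choices made in \cite[Section 3]{defeo}. In part (i), the decoder that we construct has the form $c\mapsto\sum_jc_jF(x_j)$, so it involves no derivative of $F$.
\end{remark}

\subsection{Universal Approximation in Weighted Bastiani--Sobolev spaces}
We treat the two norms of \cite{defeo} together. The symbols $\|\cdot\|_\LL$, $\|\cdot\|_\cW$, $P$ and $C_A(X,Y)$ are defined in Appendix \ref{app:sob}.

\begin{theorem}[Universal Approximation in Bastiani--Sobolev spaces]\label{th:sob}
Suppose that Assumption \ref{ass:sob} holds and that $\|P\|_\LL<\infty$.
\begin{enumerate}[(i)]
\item Every $F\in C_A(X,Y)$ is a $\|\cdot\|_\cW$-limit of EDAs.
\item Suppose that $X$ satisfies Assumption \ref{ass:ap}. Let $F\in C^k_B(X,Y)$ and $a,M\ge0$ satisfy
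\begin{equation}\label{eq:growth}
\big\|(1+|x|)^aP(h)\big\|_\LL<\infty,\qquad \|D^iF(x)\|\le M(1+|x|)^a\quad(x\in X,\ 0\le i\le k).
\end{equation}
Then $F\in C_A(X,Y)$, and $F$ is a $\|\cdot\|_\cW$-limit of EDAs whose encoders are among the $\cE^X_\alpha$. If $Y$ also satisfies Assumption \ref{ass:ap}, their decoders can be taken among the $\cD^Y_\beta$.
\end{enumerate}
\end{theorem}

\begin{remark}[Recovery of the results in \cite{defeo}]
By Remark \ref{rem:same}, part (i) contains both parts of \cite[Theorem 4.14]{defeo}. Part (ii) with $a=q/p$ contains both parts of \cite[Corollary 4.16]{defeo}. Indeed, the growth condition there is $\|D^iF(x)\|^p\le C(1+|x|^q)$, and the moment conditions there say that $(1+|x|)^{q/p}\prod_{j=1}^k(1+|h^j|)$ has finite $\LL$-norm. Finally, \cite[Corollary 4.17]{defeo} has as a hypothesis that maps satisfying \eqref{eq:growth} with $a=0$ are dense in its class of targets. It therefore follows from part (ii) by the triangle inequality.
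\end{remark}

\begin{remark}[Sharpness]
For $k\ge1$, AP of $X$ cannot be dropped from the density statement of Theorem \ref{th:co} or from the membership statement of Theorem \ref{th:sob}(ii). On any space without AP, the identity map is a counterexample to the first and, for suitable measures, to the second \cite[Remark 4.7 and Example D.16]{defeo}.
\end{remark}

\appendix
\section{Basic notations}\label{app:basic}
We write $|\cdot|$ for norms of vectors and $\|\cdot\|$ for norms of bounded linear or multilinear operators. For $h=(h^1,\ldots,h^i)$ and a linear map $T$, we abbreviate $Th:=(Th^1,\ldots,Th^i)$. When $i=0$, directions are omitted and empty products equal $1$.

\begin{definition}[$C^k_B(X,Y)^{co}$]\label{def:ckb}
Put $D^0F:=F$ and, recursively,
\[
D^iF(x)(h^1,\ldots,h^i):=\frac{d}{dt}\Big|_{t=0}D^{i-1}F(x+th^i)(h^1,\ldots,h^{i-1}).
\]
We write $F\in C^k_B(X,Y)$ if, for $0\le i\le k$, the map $(x,h)\mapsto D^iF(x)(h)$ is defined and continuous on $X\times X^i$ and is multilinear in $h$. The space $C^k_B(X,Y)^{co}$ carries the topology of the directed family of seminorms
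\[
\pp_{K,K'}(F):=\max_{0\le i\le k}\ \sup_{(x,h)\in K\times(K')^i}|D^iF(x)(h)|,\qquad K,K'\subset X\text{ compact}.
\]
\end{definition}

\begin{assumption}[Approximation Property]\label{ass:ap}
We are given a net of operators $\cS^X_\alpha=\cD^X_\alpha\cE^X_\alpha$, with $\cE^X_\alpha\in\cL(X,\R^{N_\alpha})$ and $\cD^X_\alpha\in\cL(\R^{N_\alpha},X)$, which converges to the identity uniformly on compact subsets of $X$.
\end{assumption}

Such a net exists exactly when $X$ has AP, and BAP means that it can be chosen bounded in norm. When the assumption is made on $Y$, we write $\cS^Y_\beta=\cD^Y_\beta\cE^Y_\beta$, with intermediate dimension $N_\beta$.

\section{Weighted Bastiani--Sobolev spaces on Banach spaces}\label{app:sob}
As in \cite{defeo}, all measures are finite and Radon. In particular, they are carried by separable subspaces. Fix $1\le p,r<\infty$. For a real function $\phi$ of $(x,h)\in X\times X^k$, define $\|\phi\|_\LL$ in one of two ways:
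\begin{enumerate}[(I),leftmargin=3em]
\item $\|\phi\|_\LL^p:=\int|\phi|^p\,d\mu$, where $\mu$ is a measure on $X\times X^k$;
\item $\|\phi\|_\LL^p:=\int\big(\int|\phi(x,h)|^r\,d\eta(h)\big)^{p/r}d\nu(x)$, where $\nu$ is a measure on $X$ and $\eta$ is a probability measure on $X^k$. We exclude the trivial case $\nu=0$.
\end{enumerate}
Dominated convergence holds for $\|\cdot\|_\LL$. In case (II), apply it first to the inner integral and then to the outer one. The Bastiani--Sobolev seminorm is
\[
\|F\|_\cW^p:=\sum_{i=0}^k\big\|\,|D^iF(x)(h^1,\ldots,h^i)|\,\big\|_\LL^p .
\]
In \cite{defeo} it is denoted by $\|\cdot\|_{\cW^{k,p}_{B,\mu}}$ in case (I) and by $\|\cdot\|_{\cW^{k,p,r}_{B,\nu,\eta}}$ in case (II).

Let $P(h):=\max_{0\le i\le k}\prod_{j=1}^i|h^j|\ge1$, and suppose that $\|P\|_\LL<\infty$. Define a finite measure $\sigma$ on $X$ as the $x$-marginal of $P^p\mu$ in case (I), and as $\|P\|_{L^r(\eta)}^p\,\nu$ in case (II). In both cases $\|\psi(x)P(h)\|_\LL=\|\psi\|_{L^p(\sigma)}$ for Borel $\psi$. Hence \eqref{eq:chain} gives
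\begin{equation}\label{eq:cylsob}
\|\cD^Y\circ f\circ\cE^X\|_\cW\le(1+\|\cE^X\|)^k\,\|\cD^Y\|\,\|f\|_{\cW^{k,p}_m},\qquad m:=(\cE^X)_\#\sigma .
\end{equation}

\begin{definition}[Bastiani--Sobolev space]\label{def:CA}
The space $C_A(X,Y)$ is the closure, in $\{F\in C^k_B(X,Y):\|F\|_\cW<\infty\}$, of the cylindrical maps $\cD^Y\circ f\circ\cE^X$ with $\|f\|_{\cW^{k,p}_m}<\infty$, where $m$ is as in \eqref{eq:cylsob}.
\end{definition}

\begin{remark}\label{rem:same}
The spaces $C^{k;p}_{B,\mu,A}$ and $C^{k;p,r}_{B,\nu,\eta,A}$ of \cite{defeo} are defined in the same way, with $\sigma$ replaced by the $x$-marginal $\mu^0$ of $\mu$ and by $\nu$, respectively. In case (I), \cite[Assumption D.2]{defeo} says that the $x$-marginals of the measures $\prod_{j\le i}|h^j|^p\,\mu$, $i\le k$, are at most $C\mu^0$. This gives $\mu^0\le\sigma\le C'\mu^0$. In case (II), \cite{defeo} assumes $\int\prod_j(1+|h^j|^r)\,d\eta<\infty$, so $\sigma$ is a finite positive multiple of $\nu$. Under the hypotheses of \cite[Theorem 4.14]{defeo}, therefore, $\|P\|_\LL<\infty$ and those spaces equal $C_A(X,Y)$.
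\end{remark}

\section{Proofs of Universal Approximation Theorems}\label{app:proofs}
\begin{proof}[Proof of Theorem \ref{th:co}]
Write $\pp:=\pp_{K,K'}$ and $\cK_i:=K\times(K')^i$. Throughout, $0\le i\le k$.

\emph{Step 1: averaging.} There is $\delta>0$ such that
\begin{equation}\label{eq:uc}
|D^iF(x')(h')-D^iF(x)(h)|\le\epsilon/4
\end{equation}
whenever $(x,h)\in\cK_i$ and each coordinate of $(x',h')\in X^{i+1}$ is within $2\delta$ of the corresponding coordinate of $(x,h)$. Otherwise, letting $\delta\to0$ and using compactness, we would find two sequences with a common limit that violate \eqref{eq:uc} for a fixed $i$, contrary to joint continuity.

Choose $\alpha$ with $|\cS^X_\alpha v-v|\le\delta$ for $v\in K\cup K'$, and write $\cS,\cE,\cD,N$ for $\cS^X_\alpha,\cE^X_\alpha,\cD^X_\alpha,N_\alpha$. Choose $\rho\in C^\infty_c(\R^N)$ with $\rho\ge0$, $\int\rho=1$ and $|\cD z|\le\delta$ on $\supp\rho$. Differentiating the two integrals in \eqref{eq:average}, one direction at a time, gives
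\begin{align}
D^i\bar F(x)(h)&=\int_{\R^N}\rho(z)\,D^iF(\cS x-\cD z)(\cS h)\,dz\label{eq:first}\\
&=\int_{\R^N}D^i\rho(\cE x-w)(\cE h)\,F(\cD w)\,dw.\label{eq:second}
\end{align}
This is allowed because all the integrands are jointly continuous and, locally in $x$, the integration is over a fixed compact set. For $(x,h)\in\cK_i$, \eqref{eq:uc} shows that \eqref{eq:first} is an average of vectors within $\epsilon/4$ of $D^iF(x)(h)$. Thus $\pp(F-\bar F)\le\epsilon/4$.

\emph{Step 2: sampling.} As a function of $(x,h,w)\in\cK_i\times\R^N$, the integrand in \eqref{eq:second} is continuous and vanishes unless $w$ lies in the compact set $\cE(K)-\supp\rho$. It is therefore uniformly continuous, and its Riemann sums over $\tau\Z^N$ converge to the integral as $\tau\to0$, uniformly on $\cK_i$. For small $\tau$, all nonzero terms have $|w|\le1/\tau$, so these sums are exactly $D^iF_\tau(x)(h)$, with $F_\tau$ as in \eqref{eq:sum}. Fix $\tau$ with $\pp(\bar F-F_\tau)<\epsilon/4$.

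\emph{Step 3: the trainable map.} We have $F_\tau=\cD^Y\circ f\circ\cE$, where $N':=\#\Gamma_\tau$ and
\begin{equation}\label{eq:form}
f(y):=\big(\tau^N\rho(y-w)\big)_{w\in\Gamma_\tau}\in\R^{N'},\qquad \cD^Yc:=\sum_{w\in\Gamma_\tau}c_wF(\cD w).
\end{equation}
Apply Assumption \ref{ass:co} to $f$ on $\cE(K)$. By \eqref{eq:chain}, some $\theta$ satisfies $\pp(F_\tau-F^{\cE,\theta,\cD^Y})<\epsilon/4$. This proves (i).

For (ii), note that $\|\cD^Y-\cS^Y_\beta\cD^Y\|\to0$, because $\cD^Y$ maps the closed unit ball to a compact set. By \eqref{eq:chain}, some $\beta$ satisfies $\pp(F_\tau-\cS^Y_\beta F_\tau)<\epsilon/4$. Since
\begin{equation}\label{eq:beta}
\cS^Y_\beta F_\tau=\cD^Y_\beta\circ(\cE^Y_\beta\cD^Yf)\circ\cE,
\end{equation}
it remains to apply Assumption \ref{ass:co} as above, to $\cE^Y_\beta\cD^Yf$ in place of $f$.
\end{proof}

The next lemma lets AP take the place of BAP under an integral sign.

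\begin{lemma}\label{lem:gauge}
Let $\lambda$ be a finite Radon measure on $X$ and let $1\le s<\infty$. There are a compact set $K\subset X$ and a nonnegative $\omega\in L^s(\lambda)$ such that, for $\lambda$-almost every $v$,
\[
|Tv|\le\omega(v)\,|v|\,\sup_{e\in K}|Te|\qquad\text{for all }T\in\cL(X,X).
\]
\end{lemma}
\begin{proof}
The map $u(v):=v/|v|$, with $u(0):=0$, is bounded, Borel and almost everywhere separably valued. Hence there are simple functions $g_n$ with $\|u-g_n\|_{L^s(\lambda;X)}\le4^{-n}$, $n\ge1$. Put $g_0:=0$ and $u_n:=g_n-g_{n-1}$. Then $u=\sum_nu_n$ almost everywhere, and $\omega:=\sum_n2^n|u_n|\in L^s(\lambda)$. Let $K$ consist of $0$ and the points $2^{-n}y/|y|$, where $n\ge1$ and $y$ is one of the finitely many nonzero values of $u_n$. This set is compact, since only finitely many of its points lie outside any ball around $0$. Now sum the inequalities $|Tu_n(v)|\le2^n|u_n(v)|\sup_{e\in K}|Te|$ and multiply by $|v|$.
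\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sob}]
(i) By \eqref{eq:cylsob} and Assumption \ref{ass:sob}, each cylindrical map in Definition \ref{def:CA} is a limit of EDAs with the same encoder and decoder. These cylindrical maps are dense in $C_A(X,Y)$ by definition.

(ii) Put $W(x,h):=(1+|x|)^aP(h)\ge1$. By \eqref{eq:growth}, $\|W\|_\LL$ and $\|F\|_\cW$ are finite. For $h\in X^k$, a derivative of order $i$ is understood to act on the first $i$ coordinates. We follow the three steps of the proof of Theorem \ref{th:co}.

\emph{Step 1: averaging.} In case (I), let $\lambda$ be the sum of the $k+1$ one-coordinate marginals of $W^p\mu$. In case (II), let $\lambda$ be the sum of $(1+|x|)^{ap}\nu$ and the $k$ one-coordinate marginals of $P^r\eta$. This is a finite Radon measure. It dominates each one-coordinate marginal of $\mu$ in case (I), and of $\nu\otimes\eta$ in case (II). Take $K,\omega$ from Lemma \ref{lem:gauge} with $s:=(a+k+1)\max(p,r)$, and set
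\[
\Omega(x,h):=1+\max\{\omega(x),\omega(h^1),\ldots,\omega(h^k)\}.
\]
For each coordinate $v\in\{x,h^1,\ldots,h^k\}$, the function $(1+\omega(v))^{a+k}W$ has finite $\LL$-norm, by the choice of $\lambda$ and $s$. In case (II), this norm is the product of an $L^p(\nu)$-norm and an $L^r(\eta)$-norm. Summing over the coordinates gives $\|\Omega^{a+k}W\|_\LL<\infty$.

For $n\ge1$, choose a member $\cS_n=\cD_n\cE_n$ of the given net with $|\cS_ne-e|\le1/n$ on $K$. Choose a mollifier $\rho_n$ as before, with $|\cD_nz|\le1/n$ on its support, and let $\bar F_n$ be the corresponding average \eqref{eq:average}. Apply the lemma to $T=\cS_n-I$. For almost every $(x,h)$, each coordinate $v$ then satisfies $\cS_nv\to v$ and $|\cS_nv|\le\Omega|v|$. At such points, \eqref{eq:first}, joint continuity and \eqref{eq:growth} give
\[
D^i\bar F_n(x)(h)\to D^iF(x)(h),\qquad
|D^i\bar F_n(x)(h)|\le M(2+\Omega|x|)^a\,\Omega^iP(h)\le2^aM\,\Omega^{a+k}W .
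\]
By dominated convergence, $\|F-\bar F_n\|_\cW\to0$.

\emph{Step 2: sampling.} Fix $n$ and drop it from the notation. The Riemann sums $D^iF_\tau(x)(h)$ of \eqref{eq:second} converge to $D^i\bar F(x)(h)$ at every $(x,h)$. Choose $R$ with $\supp\rho\subset[-R,R]^N$, and let $\tau\le1$. At most $(2R+1)^N\tau^{-N}$ nodes $w$ satisfy $\cE x-w\in\supp\rho$, and for each of them
\[
|\cD w|=|\cS x-\cD(\cE x-w)|\le\|\cS\|\,|x|+1 .
\]
By \eqref{eq:sum} and \eqref{eq:growth}, it follows that $|D^iF_\tau(x)(h)|\le CW(x,h)$, with $C$ independent of $\tau,x,h$. By dominated convergence, $\|\bar F-F_\tau\|_\cW\to0$ as $\tau\to0$.

\emph{Step 3: the trainable map.} The function $f$ in \eqref{eq:form} is smooth with compact support. So $F_\tau$ is one of the cylindrical maps in Definition \ref{def:CA}, and Steps 1 and 2 give $F\in C_A(X,Y)$. The proof of (i) approximates $F_\tau$ by EDAs with the same encoder, which is one of the $\cE^X_\alpha$. If $Y$ satisfies Assumption \ref{ass:ap}, then $\|F_\tau-\cS^Y_\beta F_\tau\|_\cW\to0$ by \eqref{eq:cylsob}, because $\|\cD^Y-\cS^Y_\beta\cD^Y\|\to0$. The proof of (i), applied to \eqref{eq:beta}, then gives EDAs with decoder $\cD^Y_\beta$.
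\end{proof}

\end{document}
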